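\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\ical}{\mathcal{I}}

\title{The Optimal Generalization Rate of Lookahead with Outer Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

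\begin{document}
\maketitle

\begin{abstract}
Lookahead takes $k$ gradient steps in each of $T$ rounds and passes their displacement to an outer optimizer. With outer momentum, its optimization error on smooth convex problems is $O(1/(kT^2))$. The known excess risk bounds for training that reuses data decay no faster than $1/(kT)$. We determine how much of the acceleration reaches the test error. The optimal worst-case rate is
\[
\min\big\{(kT)^{-1},\,(kT^2)^{-2/3}\big\}.
\]
The lower bound holds for every nonnegative schedule of outer learning rates and momentum parameters that stays bounded on one-dimensional quadratics, with any fixed averaging or stopping time. It holds for noiseless problems, for polynomially large samples, and for full batches or large minibatches. An explicit full-batch schedule matches it up to a constant when $k\le T^{1-\Omega(1)}$, and up to an arbitrarily small power of $kT$ otherwise. For $k=1$, the result says that the optimal test error of unregularized full-batch momentum methods is of order $T^{-4/3}$. They need $\Theta(n^{3/8})$ steps to reach the statistical rate $n^{-1/2}$, and $\Theta(n^{3/4})$ steps to reach the low-noise rate $1/n$.
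\end{abstract}

\section{Introduction}
Large models are trained by gradient methods whose batches are processed in parallel. The training time is then governed by the number of sequential steps. A larger batch reduces this number until gradient noise stops being the bottleneck. Beyond that point, further savings must come from the update rule, and the classical device is momentum~\cite{nesterov}.

The Lookahead optimizer~\cite{lookahead} offers a general way to build such rules. In each of $T$ rounds, fast weights start from the slow weights and take $k$ gradient steps. An outer optimizer then uses their displacement to update the slow weights. The original outer optimizer is linear interpolation, while SlowMo, DiLoCo and SNOO~\cite{slowmo,diloco,snoo} use momentum. For $k=1$ the framework contains ordinary momentum methods with arbitrary learning rate schedules.

The gain in training error is well understood, but the gain in test error is not. Li and Lei~\cite{lilei} analyzed Lookahead with interpolation on smooth convex losses. With the largest batch their analysis allows, it takes about $\sqrt n$ steps to reach excess risk $n^{-1/2}$. In the low-noise regime it takes about $n$ steps to reach $1/n$, whatever the batch size. These are the step counts of plain gradient descent. Momentum might reduce them, but it can be exponentially unstable~\cite{ak21}, and existing optimal risk bounds for momentum use step sizes too small to accelerate~\cite{lwy}. This leaves open how much any outer optimizer can speed up \emph{learning} from a fixed training set.

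We answer this question for predetermined schedules. Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound for all outer optimizers that never reduce the weight of a past displacement and that stay bounded on quadratics. For $k\le T^{1-\Omega(1)}$, each of them has excess risk $\Omega((kT^2)^{-2/3})$ on some noiseless smooth convex problem. For $k\ge T$, none of them improves polynomially on gradient descent.
\item We give a momentum schedule that attains this rate for every $k$. Its risk bound is optimistic and needs neither Lipschitz continuity nor regularization.
\item We obtain the exact order of the number of rounds needed for the optimal statistical rate. For $k=1$, the counts $\sqrt n$ and $n$ above become $n^{3/8}$ and $n^{3/4}$, and no full-batch schedule in the class does better.
\end{enumerate}
Section~\ref{sec:work} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:stab} fix the setting and the algorithm. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

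\section{Related Work}\label{sec:work}
\textbf{Stability and Generalization Analysis.}
Algorithmic stability~\cite{be} gives dimension-free risk bounds for gradient methods on smooth convex losses~\cite{hrs,leiying,nikolakakis}. Chen et al.~\cite{cjy} bounded the stability of momentum methods on quadratics. Attia and Koren showed that Nesterov's method is exponentially unstable on general smooth convex losses~\cite{ak21}, and that explicit regularization restores stability~\cite{ak22}. Lei et al.~\cite{lwy} proved on-average stability for SGD with momentum. Instability of one method neither bounds its risk from below nor excludes a better schedule.

\textbf{Lower Bounds.}
For nonsmooth losses, empirical risk minimizers and full-batch methods can overfit~\cite{ssss,feldman,akl,ackl}. For smooth losses, Zhang et al.~\cite{ztz} gave lower bounds for GD and SGD with a constant step size. Our construction borrows several ideas. A penalty that is invisible on the training set goes back to~\cite{ssss,feldman}. Recording the sample in the iterate is from~\cite{ssk,livni}. Nemirovski's chain function~\cite{ny} was used to force overfitting in~\cite{akl}. Placing curvature along a known trajectory to enlarge a perturbation is from~\cite{ak21}. The new ingredient is a smooth amplifier that works against an arbitrary schedule and reaches the largest possible amplitude.

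\textbf{Lookahead Optimizer.}
The stability of Lookahead with interpolation was studied in~\cite{zhou,lilei}. Khaled et al.~\cite{khaled} analyzed outer learning rates and outer acceleration with a stochastic gradient oracle. The works~\cite{agarwala,sharma} study outer optimizers on quadratic models. To our knowledge, no accelerated excess risk bound was known for these methods on general smooth convex losses when data are reused.

\section{Notations and Preliminaries}\label{sec:prelim}
A sample $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $\mathcal D$ on $\mathcal Z$. For a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, the empirical and population risks are
\[
F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i),\qquad F(\bw)=\E_{z\sim\mathcal D}[f(\bw;z)].
\]
The excess risk of an output $\hat\bw$ is $\E[F(\hat\bw)]-F(\bw^*)$, where $\bw^*$ minimizes $F$. Norms are Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\lesssim$ and $\asymp$ hide universal constants.

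\begin{definition}
$\pcal(L,B,F^*)$ is the set of problems $(f,\mathcal D)$, in any finite dimension, such that every $f(\cdot;z)$ is nonnegative, convex and $L$-smooth, and $F$ has a minimizer with $\|\bw^*\|\le B$ and $F(\bw^*)\le F^*$.
\end{definition}

Such losses satisfy $\|\nabla f\|^2\le2Lf$~\cite{sst}, and a gradient step of size at most $1/L$ is nonexpansive~\cite{hrs}. We also use two standard facts about Moreau envelopes.

\begin{lemma}[\cite{bc}]\label{lem:moreau}
(a) Let $\Phi$ be closed, proper and convex, and let $\gamma>0$. The envelope $\tilde\Phi(\bv)=\min_{\bw}\{\Phi(\bw)+\|\bw-\bv\|^2/(2\gamma)\}$ is convex and $1/\gamma$-smooth. The minimum is attained only at the proximal point $\hat\bv=\bv-\gamma\nabla\tilde\Phi(\bv)$, and $\nabla\tilde\Phi(\bv)\in\partial\Phi(\hat\bv)$.

(b) Every convex $1$-smooth function on $\mathbb R^d$ is such an envelope with $\gamma=1$.
\end{lemma}

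\section{Algorithmic Stability}\label{sec:stab}
We apply stability only to gradient descent, and then compare the accelerated method with it. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$.

\begin{lemma}[\cite{leiying}]\label{lem:stab}
If every $f(\cdot;z)$ is nonnegative and $L$-smooth, then for every algorithm $\mathcal A$ and every $\gamma>0$,
\[
\E[F(\mathcal A(S))-F_S(\mathcal A(S))]\le\frac L\gamma\E[F_S(\mathcal A(S))]+\frac{L+\gamma}{2n}\sum_{i=1}^n\E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2 .
\]
\end{lemma}

\subsection{Lookahead with a General Outer Optimizer}
Algorithm~\ref{alg} lets the slow weights depend on all past displacements. Each batch $\mathcal B_{\tau,t}$ is either the whole of $S$ (full batch) or consists of $b$ independent uniform draws from $S$ (minibatch). The total number of steps is $R=kT$.

\begin{algorithm}[H]
\caption{Lookahead with a General Outer Optimizer}\label{alg}
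\begin{algorithmic}[1]
\STATE {\bf Inputs:} sample $S$, inner step sizes $\eta_{\tau,t}\in[0,1/L]$, outer coefficients $\alpha_{t,h}$, $\bw_0=0$
\FOR{$t=1,\dots,T$}
\STATE $\bv_{0,t}=\bw_{t-1}$
\FOR{$\tau=1,\dots,k$}
\STATE $\bv_{\tau,t}=\bv_{\tau-1,t}-\frac{\eta_{\tau,t}}{|\mathcal B_{\tau,t}|}\sum_{z\in\mathcal B_{\tau,t}}\nabla f(\bv_{\tau-1,t};z)$
\ENDFOR
\STATE $\bw_t=\sum_{h=1}^t\alpha_{t,h}(\bv_{k,h}-\bv_{0,h})$
\ENDFOR
\STATE {\bf Output:} a fixed convex combination $\hat\bw$ of the slow weights $\bw_t$ and the fast weights $\bv_{\tau,t}$
\end{algorithmic}
\end{algorithm}

A \emph{schedule} consists of the numbers $\eta_{\tau,t}$, $\alpha_{t,h}$ and the output weights. It is deterministic and may depend on $n,k,T,b,L,B$ and $F^*$.

\begin{definition}[Admissible Schedule]\label{def:adm}
Let $\Gamma\ge1$. A schedule is $\Gamma$-admissible if
\begin{enumerate}
\item[(a)] $0\le\alpha_{h,h}\le\alpha_{h+1,h}\le\dots\le\alpha_{T,h}$ for every $h$;
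\item[(b)] on each loss $\frac\lambda2(w-1)^2$ with $w\in\mathbb R$ and $\lambda\in[0,L]$, the slow weights satisfy $|w_t-1|\le\Gamma$ for all $t$.
\end{enumerate}
\end{definition}

Condition (a) says that $\bw_t-\bw_{t-1}$ is a nonnegative combination of the displacements seen so far. It holds for outer heavy-ball and Nesterov momentum with any nonnegative time-varying parameters. There is no upper limit on $\alpha_{t,h}$, so long steps are allowed. Condition (b) says that the method does not blow up on the simplest problems. The original Lookahead has $\alpha_{t,h}=\alpha\in(0,1]$ and is $1$-admissible.

\section{Generalization Analysis of Lookahead with Outer Momentum}\label{sec:main}
Both of our bounds are expressed through
\[
N_{k,T}=\max\big\{kT,\,(kT^2)^{2/3}\big\}=R\cdot\max\big\{1,(T/k)^{1/3}\big\}.
\]

\subsection{Lower Bound}
The first theorem applies to every admissible schedule. It is proved in Section~\ref{sec:pf-lower}.

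\begin{theorem}[Excess Risk of Lookahead: Lower Bound]\label{thm:lower}
For all $\Gamma,p\ge1$ and $\epsilon\in(0,1/3]$ there are $c,R_0>0$ with the following property. Let $R=kT\ge R_0$, $2\le n\le R^p$ and $N_\epsilon=\max\{N_{k,T},R^{1+\epsilon}\}$. Run a $\Gamma$-admissible schedule with either
\begin{enumerate}
\item[(a)] full batches, or
\item[(b)] minibatches of size $b\le n$, where $(n/b)^2\le R^{-\epsilon}N_\epsilon$ and $\alpha_{t,t}\eta_{\tau,t}\ge R^{-p}/L$ for all $\tau,t$.
\end{enumerate}
Then there is a problem in $\pcal(L,B,0)$ on which
\[
\E[F(\hat\bw)]-F(\bw^*)\ge\frac{c\,LB^2}{N_\epsilon}.
\]
In particular, the excess risk is at least $c\,LB^2(kT^2)^{-2/3}$ whenever $T/k\ge R^{3\epsilon}$.
\end{theorem}

The conditions in (b) ensure that the data are really reused. The first holds whenever $b\ge n/\sqrt R$. The second prevents a schedule from discarding most of its steps.

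\begin{remark}[Comparison with Optimization and Statistical Limits]
Neither limit explains Theorem~\ref{thm:lower}. If $k$ full-batch steps of size $1/L$ lead from $\bw$ to $\bv$, then
\[
F_S(\bv)-F_S(\bu)\le\tfrac L{2k}\big(\|\bw-\bu\|^2-\|\bv-\bu\|^2\big)\quad\text{for all }\bu.
\]
Nesterov's argument uses only this inequality, so outer momentum gives optimization error $O(LB^2/(kT^2))$. The statistical limit on $\pcal(L,B,0)$ is of order $LB^2/n$~\cite{sst}, and $n$ may be any fixed power of $R$. The obstruction is overfitting caused by the acceleration itself.
\end{remark}

\begin{remark}[Comparison with Fresh Data and Regularization]
Some form of each of the two main hypotheses is needed. Accelerated SGD with $R$ disjoint minibatches has excess risk $O(LB^2(R^{-2}+n^{-1}))$ on $\pcal(L,B,0)$~\cite{ws}. For $n=R^2$ it is polynomially better than every admissible full-batch schedule, although it computes far fewer gradients. Separations of this kind were known for nonsmooth losses~\cite{akl,ackl}. With an explicit regularizer, full-batch acceleration is also stable~\cite{ak22}. A regularizer shrinks the weight of old gradients, which Definition~\ref{def:adm}(a) excludes.
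\end{remark}

\subsection{Upper Bound}
The optimal schedule starts with plain gradient descent and then applies outer Nesterov momentum with very high friction. Friction parameters above the classical value were studied in~\cite{sbc}; here the parameter grows with the horizon. Set
\begin{equation}\label{eq:sched}
r=\lceil8(kT^2)^{1/3}\rceil,\qquad
m_t=\begin{cases}1,&t<3r,\\ t/r,&t\ge3r,\end{cases}\qquad
\beta_t=\frac{m_{t+1}-1}{m_t}.
\end{equation}
With $\bx_0=0$ and $\bx_t=\bv_{k,t}$, the method is
\begin{equation}\label{eq:method}
\eta_{\tau,t}=1/L,\qquad \bw_t=\bx_t+\beta_t(\bx_t-\bx_{t-1}),\qquad\hat\bw=\bx_T .
\end{equation}
The next theorem is proved in Section~\ref{sec:pf-upper}.

\begin{theorem}[Excess Risk of Lookahead: Upper Bound]\label{thm:upper}
For all $k,T\ge1$, the schedule \eqref{eq:sched}--\eqref{eq:method} is $10$-admissible. With full batches, on every problem in $\pcal(L,B,F^*)$,
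\[
\E[F(\hat\bw)]-F(\bw^*)\lesssim\Big(1+\frac{N_{k,T}}n\Big)^2\Big(\frac{LB^2}{N_{k,T}}+\frac{N_{k,T}F^*}{n}\Big).
\]
\end{theorem}

For $F^*=0$ and $N_{k,T}\le n\le R^p$, the two theorems agree up to a constant if $T/k\ge R^{3\epsilon}$. In all other cases they agree up to a factor $O(R^\epsilon)$.

\begin{remark}[Roles of the Two Loops]
For $k\le T$, the best outer optimizer gains a factor $(T/k)^{1/3}$ over gradient descent with the same number of steps. For $k\ge T$ it gains no polynomial factor, even though it improves the optimization bound by a factor $T$. At a fixed budget $R$ the rate is $\min\{1/R,(k/R^2)^{2/3}\}$, which is best at $k=1$. In the worst case, the inner loop therefore saves rounds but does not save gradient steps.
\end{remark}

We now count the rounds needed for the optimal statistical rate~\cite{sst}. The proof is in Section~\ref{sec:pf-cor}.

\begin{corollary}\label{cor}
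Fix $\Gamma\ge10$ and $\epsilon\in(0,1/2)$. Let $F^*\le LB^2$, and put
\[
\mathcal E_n=\frac{LB^2}n+\sqrt{\frac{LB^2F^*}n},\qquad N_n=\frac{LB^2}{\mathcal E_n}.
\]
Consider full batches and $k\le N_n^{1/2-\epsilon}$.
\begin{enumerate}
\item With $T=\lceil N_n^{3/4}/\sqrt k\rceil$, the method \eqref{eq:method} has excess risk $O(\mathcal E_n)$ on $\pcal(L,B,F^*)$.
\item For each $C>0$ there is $c'>0$ such that, for large $n$, every $\Gamma$-admissible schedule with excess risk at most $C\mathcal E_n$ on all of $\pcal(L,B,F^*)$ has $T\ge c'N_n^{3/4}/\sqrt k$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with Existing Excess Risk Bounds]
For constant $L$ and $B$, the bounds of~\cite{lilei} need $R\gtrsim N_n$ steps. The bounds of~\cite{lwy} for momentum $\beta$ require a step size $\eta\lesssim(1-\beta)^2/L$, so the effective step $\eta/(1-\beta)$ is still $O(1/L)$. Corollary~\ref{cor} with $k=1$ needs $N_n^{3/4}$ steps. This is $\Theta(n^{3/8})$ if $F^*\asymp LB^2$ and $\Theta(n^{3/4})$ if $F^*\lesssim LB^2/n$. Large batches thus give a polynomial speedup in the low-noise regime as well.
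\end{remark}

\section{Proof of Results in Section~\ref{sec:main}}\label{sec:proofs}
By rescaling we take $L=1$ throughout, and $B=1$ in Section~\ref{sec:pf-lower}. Auxiliary notation is local to each subsection.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
Number the gradient queries $s=1,\dots,R$ in order. Query $s$ belongs to round $h(s)$, is made at the point $\bv_s$ and uses the step size $\eta_s$. It returns $\bg_s=\sum_i\pi_{s,i}\nabla f(\bv_s;z_i)$, where $\pi_{s,i}$ is the share of index $i$ in the batch. Put $C_{t,s}=\alpha_{t,h(s)}\eta_s$ if $h(s)\le t$, and $C_{t,s}=0$ otherwise. Then $C_{t,s}$ is nonnegative and nondecreasing in $t$, and
\begin{equation}\label{eq:linear}
\bw_t=-\sum_sC_{t,s}\bg_s,\qquad \bv_s=\bw_{h(s)-1}-\sum_{s'<s,\ h(s')=h(s)}\eta_{s'}\bg_{s'} .
\end{equation}
Define the total weight, and the part of it that comes from rounds after $t'$, by
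\[
A_t=\sum_sC_{t,s},\qquad W(t',t)=\sum_{s:\,t'<h(s)\le t}C_{t,s}.
\]
A schedule of total weight $A$ has error of order $1/A$ on a quadratic. We will show that if $A\gg R$, it also overfits by order $(A/(kT^2))^2$. The two terms balance at $A=(kT^2)^{2/3}$.

We first record what happens on the quadratic $\frac\lambda2(w-1)^2$, where we call $1-w$ the residual. Inner steps do not increase its absolute value, so all residuals lie in $[-\Gamma,\Gamma]$. For $\lambda=1/(4a)$ with $a\ge1$, induction in \eqref{eq:linear} gives:
\begin{itemize}
\item[($*$)] If an iterate and all earlier query points have coefficient sums at most $2a$, then its residual lies in $[1/2,1]$.
\end{itemize}

\begin{lemma}\label{lem:growth}
For a $\Gamma$-admissible schedule, $A_t\le2\Gamma(kt)^2$. If $1\le t'\le t$ and $a\ge\max\{k,A_{t'-1}\}$, then
\[
A_t\le3\Gamma\,W(t',t)+16\Gamma a .
\]
\end{lemma}
\begin{proof}
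The residual of $w_t$ is a polynomial in $\lambda$ of degree at most $kt$. It is bounded by $\Gamma$ on $[0,1]$ and has derivative $-A_t$ at $0$. Markov's inequality for polynomials gives the first claim. For the second, take $\lambda=1/(4a)$ and $W=W(t',t)$. Applying ($*$) to the queries of rounds up to $t'$ gives $-\Gamma\le1-w_t\le1-\lambda(A_t-W)/2+\lambda\Gamma W$. Hence $A_t\le(1+2\Gamma)W+8(1+\Gamma)a$.
\end{proof}

The next proposition is the core of the proof.

\begin{proposition}\label{prop}
Let $n\ge2$, $D\ge2$, $G\ge D^4$, $\Lambda=16G$ and $\zeta\in(0,1]$. Consider a schedule satisfying Definition~\ref{def:adm}(a) and rounds $1\le t_{-1}<t_0<\dots<t_q\le T$. Put $A=A_{t_q}$ and $W_j=W(t_{j-1},t_j)$. Assume that
\begin{enumerate}
\item[(i)] $W_j\ge\max\{\Lambda^5R,\,D^{j-q-1}A\}$ for $0\le j\le q$;
\item[(ii)] $G^{q-1}\ge n^3A^4/\zeta^2$;
\item[(iii)] with probability at least $1/2$, $\sum_sC_{t_{-1},s}\pi_{s,i}\ge\zeta$ for all $i\le n$.
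\end{enumerate}
Call $\bw_t$ late if $t\ge t_q$, and $\bv_{\tau,t}$ late if $t>t_q$. There is a problem in $\pcal(1,1,0)$ for which the following holds with probability at least $1/4$. Some linear form $\sigma$, depending on $S$, satisfies $F\ge\sigma^2/16$ everywhere, $\sigma\ge0$ at every iterate, and
\[
\sigma\ge Y:=\Lambda^{-11}\min\{1,A/(kT^2)\}\quad\text{at every late iterate.}
\]
\end{proposition}

\begin{proof}
\emph{Stage $j$} consists of the rounds $t_{j-1}<h\le t_j$. The loss has one block of coordinates for each possible training set. By the end of stage $1$, a tiny signal appears in the block of the actual set $S$. Each later stage multiplies it by $G$. To do so it uses a slowly moving coordinate $x_j$ as a clock, which keeps exposing new pieces of the loss to the algorithm. The final signal is penalized only by examples outside $S$. Until Step 6 we consider only rounds up to $t_q$.

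\medskip\noindent\textbf{Step 1: parameters.}
Define a lower triangular matrix by
\[
H_{s,s'}=\begin{cases}C_{h(s)-1,s'},&h(s')<h(s),\\ \eta_{s'},&h(s')=h(s),\ s'<s,\\ 2k,&s'=s.\end{cases}
\]
Since $A\ge\Lambda^5R$, for any numbers $\lambda(s')\in[0,1]$ we have
\begin{equation}\label{eq:H}
0\le\sum_{s'}\big(H_{s,s'}-C_{h(s)-1,s'}\big)\lambda(s')\le3k,\qquad\sum_{s'}H_{s,s'}\le2A .
\end{equation}
Note that $q\ge2$ by (ii). Let $\mu=1/(4\Lambda A)$. For $1\le j\le q$ let $Y_j=G^{j-q}Y$ and $c_j=2Y_j/W_j$. For $2\le j\le q$ let
\[
a_j=\frac{Y_{j-1}}{4W_j},\quad M_j=\frac{Y_{j-1}^2}{64W_j},\quad
\rho_j=\frac{W_j^2}{189\Lambda^7kT^2},\quad K_j=\frac{W_j}{21\Lambda^3kT},\quad
\xi_j=\Big(\frac{2M_j}{\mu^3\rho_j^2}\Big)^{1/2}.
\]
Using (i) and $\Lambda\ge256$, we get
\begin{equation}\label{eq:par}
c_j^2W_j=\Lambda^2M_j,\qquad\rho_j\ge3k,\qquad
\xi_j\le\Lambda^{11}Y_{j-1}\frac{kT^2}A\Big(\frac A{W_j}\Big)^{5/2}\le\Big(\frac{D^{5/2}}G\Big)^{q+1-j}\le2^{j-q-1}.
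\end{equation}

The motion of an undisturbed clock is described by
\begin{equation}\label{eq:clock}
\bar X_s=\sum_{s'}H_{s,s'}(1-\mu\bar X_{s'}),\qquad Z_h=\sum_{s'}C_{h-1,s'}(1-\mu\bar X_{s'}).
\end{equation}
By \eqref{eq:H}, the first right-hand side is a sup-norm contraction of the set of vectors with entries in $[0,2A]$. So $\bar X$ is well defined, $1-\mu\bar X_s\in[1/2,1]$, and $0\le\bar X_s-Z_{h(s)}\le3k$.

Fix $j\ge2$. The \emph{cell} of round $h$ is an integer nearest to $Z_h/\rho_j$. Round $h$ is \emph{near} $l\in\mathbb Z$ if $|Z_h/\rho_j-l|\le\Lambda+2$. Let $\kappa_l$ be the number of rounds near $l$, so that $\sum_l\kappa_l\le3\Lambda T$. Call $l$ \emph{sparse} if $\kappa_l\le K_j$, and \emph{crowded} otherwise.

Give each query $s$ of stage $j$ the weight $C_{t_j,s}$ and the type of the cell of its round. Select a type whose queries have total weight at least $W_j/2$, and call these queries \emph{selected}. According to the selected type, let
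\[
\ical_j=\{(l,i):l\text{ sparse},\ 1\le i\le\kappa_l\}\qquad\text{or}\qquad\ical_j=\{(l,1):l\text{ crowded}\}.
\]
Put $J_j=|\ical_j|$ and $\gamma_j=c_j\sqrt{J_j}$. We have $J_j\le3\Lambda T$ in the sparse case and $J_j\le3\Lambda T/K_j$ in the crowded case. With \eqref{eq:par} this gives
\begin{equation}\label{eq:gamma}
7kK_j\gamma_j^2\le M_j\ \text{ (sparse case)},\qquad3\Lambda\rho_j\gamma_j^2\le M_j\ \text{ (crowded case)}.
\end{equation}
None of these choices depends on the sample or on the batches.

\medskip\noindent\textbf{Step 2: the loss.}
Let $\mathcal D$ be uniform on a set $\mathcal Z$ of size $n^2$, and let $\Sigma$ range over its $n$-element subsets. The coordinates of $\bw$ are $\bu\in\mathbb R^{\mathcal Z}$, the clocks $x_2,\dots,x_q$, and $y^\Sigma_{j,\omega}$ for $1\le j\le q$ and $\omega\in\{0\}\cup\ical_j$, where $\ical_1=\emptyset$. The signals are
\[
\sigma_1^\Sigma=y_{1,0}^\Sigma,\qquad\sigma_j^\Sigma=y_{j,0}^\Sigma+J_j^{-1/2}\sum_{\omega\in\ical_j}y_{j,\omega}^\Sigma\quad(j\ge2).
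\]
Let $\iota=1/(8nA)$, $\theta=A_{t_{-1}}+k+1$ and $\bd_\Sigma=\mathbf 1_\Sigma-(2A/\zeta)\mathbf 1_{\mathcal Z\setminus\Sigma}$. For $j\ge2$ and $(l,i)\in\ical_j$, define the \emph{pieces}
\begin{align*}
P^\Sigma_{1,0}&=c_1\big(\langle\bd_\Sigma,\bu\rangle-\iota\theta-y^\Sigma_{1,0}\big),\\
P^\Sigma_{j,0}&=a_j\sigma^\Sigma_{j-1}-c_jy^\Sigma_{j,0},\\
P^\Sigma_{j,(l,i)}&=a_j\sigma^\Sigma_{j-1}-\gamma_jy^\Sigma_{j,(l,i)}-4ki\gamma_j^2-\frac\mu2(x_j-\mu\xi_j\rho_jl)^2 ,
\end{align*}
and set
\[
\Phi=\sum_{j=2}^q\frac\mu2(x_j-\xi_j)^2+\sum_{j=1}^q\max\Big\{0,\max_{\Sigma,\omega}P^\Sigma_{j,\omega}\Big\}.
\]
Each piece of index $j\ge2$ becomes convex when $\frac\mu2(x_j-\xi_j)^2$ is added to it. So $\Phi$ is convex and nonnegative. Let $\tilde\Phi$ be its Moreau envelope with parameter $2k$. Let $\psi$ vanish on $[\frac1{2n},\infty)$ and have derivative $\psi'(u)=-\min\{\iota,\frac12(\frac1{2n}-u)_+\}$. The loss is
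\[
f(\bw;z)=\tilde\Phi(\bw)+\psi(u_z)+\frac18\sum_{\Sigma\not\ni z}(\sigma_q^\Sigma)^2 .
\]
It is nonnegative and convex. Its first term is $\frac12$-smooth. The sum of the other terms is also $\frac12$-smooth, because they use disjoint coordinates and each form $\sigma^\Sigma_q$ has norm $\sqrt2$.

At the point with $u_z=\frac1{2n}$, $x_j=\xi_j$ and $y=0$, all pieces are nonpositive and all losses vanish. By \eqref{eq:par}, its squared norm is at most $\frac14+\frac13$. Thus the problem lies in $\pcal(1,1,0)$.

\medskip\noindent\textbf{Step 3: a reduced run.}
The examples are distinct with probability at least $1/2$, independently of the event in (iii). Condition on both events, and regard $S$ as one of the sets $\Sigma$. Let $\Phi^S$ be $\Phi$ with only the pieces for $\Sigma=S$, and let $\tilde\Phi^S$ be its envelope. Run the algorithm, with the same batches, on the losses $\tilde\Phi^S(\bw)-\iota u_z$. Step 4 shows that this is the true run. We drop the superscript $S$ from pieces and coordinates.

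Let $\hat\bv_s$ be the proximal point of $\bv_s$. By Lemma~\ref{lem:moreau}(a), $\nabla\tilde\Phi^S(\bv_s)$ is the gradient at $\hat\bv_s$ of
\[
\sum_j\frac\mu2(x_j-\xi_j)^2+\sum_{j,\omega}\lambda_{j,\omega}(s)P_{j,\omega}
\]
for some multipliers $\lambda_{j,\omega}(s)\ge0$ with $\lambda_j(s):=\sum_\omega\lambda_{j,\omega}(s)\le1$. A piece with a positive multiplier is called \emph{active}. An active piece is largest at $\hat\bv_s$ among the pieces of index $j$. If any piece of index $j$ is positive at $\hat\bv_s$, then $\lambda_j(s)=1$. Put
\[
U_{j,\omega}(s)=\sum_{s'}H_{s,s'}\lambda_{j,\omega}(s'),\qquad U_j(s)=\sum_\omega U_{j,\omega}(s),\qquad V_j=\sum_sC_{t_j,s}\lambda_j(s).
\]
Our goal is to show that $V_j\ge W_j/2$ for $1\le j\le q$.

In every coordinate outside $\bu$ we have $\hat\bv_s=-\sum_{s'}H_{s,s'}\bg_{s'}$. Hence at $\hat\bv_s$, with $a_{q+1}U_{q+1}=0$,
\begin{equation}\label{eq:y}
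y_{j,0}=c_jU_{j,0}-a_{j+1}U_{j+1},\qquad y_{j,\omega}=\gamma_jU_{j,\omega}-\frac{a_{j+1}U_{j+1}}{\sqrt{J_j}}\ \ (\omega\in\ical_j),\qquad\sigma_j\ge c_jU_j-2a_{j+1}U_{j+1}.
\end{equation}

\medskip\noindent\textbf{Step 4: the first signal, and the other blocks.}
At $\hat\bv_s$ we have $\bu=\iota\bmm_s-c_1U_1(s)\bd_S$. Here $\bmm_s$ is supported on $S$, with entry $\sum_{s'<s}H_{s,s'}\pi_{s',i}$ at $z_i$. Its entries sum to a number in $[A_{h(s)-1},A_{h(s)-1}+k]$. By (ii), $c_1\le Y_1\le\zeta^2/(128n^3A^4)$. Therefore
\begin{equation}\label{eq:small}
c_1U_1(s)\,|\langle\bd_\Sigma,\bd_S\rangle|\le2Ac_1n^2(2A/\zeta)^2\le\iota/2,\qquad y_{1,0}\le2Ac_1\le\iota/2 .
\end{equation}

Let $\Sigma\ne S$. All coordinates $y^\Sigma$ vanish at $\bv_s$ and $\hat\bv_s$, so $P^\Sigma_{j,\omega}(\hat\bv_s)\le0$ for $j\ge2$. If $h(s)\le t_{-1}$, then $\langle\bd_\Sigma,\bmm_s\rangle\le\theta-1$. If $h(s)>t_{-1}$, then by (iii) $\bmm_s$ has an entry at least $\zeta$ outside $\Sigma$, so $\langle\bd_\Sigma,\bmm_s\rangle\le0$. In both cases \eqref{eq:small} gives $P^\Sigma_{1,0}(\hat\bv_s)<0$.

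Thus $\Phi(\hat\bv_s)=\Phi^S(\hat\bv_s)$. Since $\Phi\ge\Phi^S$, the point $\hat\bv_s$ is also the proximal point for $\Phi$, and $\nabla\tilde\Phi(\bv_s)=\nabla\tilde\Phi^S(\bv_s)$. For $z\in S$, at $\bv_s$ we have $u_z\le2A\iota=\frac1{4n}$, so $\psi'(u_z)=-\iota$. The last term of $f(\cdot;z)$ involves only sets $\Sigma\neq S$ and has zero gradient there. By induction on $s$, the reduced run is the true run.

In stage $1$ we have $\langle\bd_S,\bmm_s\rangle\ge A_{t_0}\ge A_{t_{-1}}+W_0\ge\theta+2$. By \eqref{eq:small}, $P_{1,0}(\hat\bv_s)>0$. So $\lambda_1(s)=1$ throughout stage $1$, and $V_1\ge W_1$.

\medskip\noindent\textbf{Step 5: amplification.}
Let $j\ge2$ and $V_{j-1}\ge W_{j-1}/2$. Suppose for a contradiction that $V_j<W_j/2$. In this step we consider only rounds up to $t_j$, and we drop the index $j$ from $W,M,K,\rho,\gamma,\xi$. By \eqref{eq:H} and monotonicity of $C_{t,s}$,
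\[
U_j(s)\le V_j+3k\le W .
\]
Write $x_j=\mu\xi X_s$ at $\hat\bv_s$, and let $I_s=a_j\sigma_{j-1}(\hat\bv_s)+c_ja_{j+1}U_{j+1}(s)$. By \eqref{eq:y}, the pieces at $\hat\bv_s$ equal
\begin{equation}\label{eq:pieces}
P_{j,0}=I_s-c_j^2U_{j,0}(s),\qquad P_{j,(l,i)}=I_s-\gamma^2\big(U_{j,(l,i)}(s)+4ki\big)-M(X_s/\rho-l)^2 .
\end{equation}
For $s$ in stage $j$ we have $U_{j-1}(s)\ge V_{j-1}$. So \eqref{eq:y} gives
\begin{equation}\label{eq:input}
I_s\ge a_j(Y_{j-1}-2a_jW)=8M .
\end{equation}

\emph{The clock is barely disturbed.} If $(l,i)$ is active at $s$, then $P_{j,(l,i)}\ge P_{j,0}$. This gives $M(X_s/\rho-l)^2\le c_j^2W=\Lambda^2M$, that is, $|X_s-\rho l|\le\Lambda\rho$. The equation for $x_j$ reads
\[
X_s=\sum_{s'}H_{s,s'}\Big(1-\mu X_{s'}+\mu\sum_{(l,i)}\lambda_{j,(l,i)}(s')(X_{s'}-\rho l)\Big).
\]
Subtract \eqref{eq:clock}. Then $\Delta=\max_s|X_s-\bar X_s|$ satisfies $\Delta\le(\Delta+\Lambda\rho)/(2\Lambda)$, so $\Delta\le\rho$. Hence $|X_s-Z_{h(s)}|\le2\rho$. This has two consequences. A piece $(l,i)$ can be active only in rounds near $l$. Also, if $l$ is the cell of round $h(s)$, then $(X_s/\rho-l)^2\le25/4$.

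\emph{Each selected query meets a nearly unused piece.} Let $s$ be selected, and let $l$ be the cell of its round $h$. We claim that some $(l,i)\in\ical_j$ satisfies
\begin{equation}\label{eq:fresh}
\gamma^2\big(U_{j,(l,i)}(s)+4ki\big)\le M .
\end{equation}

In the sparse case, we show by induction on $i$ that no piece $(l,i')$ with $i'>i$ is active in the $i$-th round near $l$. By the induction hypothesis, $(l,i)$ was inactive in all earlier rounds. So $U_{j,(l,i)}\le3k$ throughout this round, and \eqref{eq:pieces} gives $P_{j,(l,i)}-P_{j,(l,i')}\ge k\gamma^2>0$. This completes the induction. Now $h$ is the $i$-th round near $l$ for some $i\le\kappa_l\le K$. For this $i$, the left side of \eqref{eq:fresh} is at most $7kK\gamma^2$, which is at most $M$ by \eqref{eq:gamma}.

In the crowded case, let $h_0$ be the first round near $l$. By \eqref{eq:clock} and monotonicity of $C_{t,s}$,
\[
\frac12\sum_{s':\,h(s')\ge h_0}C_{h-1,s'}\le Z_h-Z_{h_0}\le(\Lambda+5/2)\rho .
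\]
The piece $(l,1)$ was inactive before round $h_0$. Therefore $U_{j,(l,1)}(s)+4k\le(2\Lambda+5)\rho+7k\le3\Lambda\rho$, and \eqref{eq:fresh} again follows from \eqref{eq:gamma}.

By \eqref{eq:pieces}--\eqref{eq:fresh}, at each selected query some piece of index $j$ is at least $8M-M-\frac{25}4M>0$. So $\lambda_j(s)=1$ at all selected queries. Their weights sum to at least $W/2$, which contradicts $V_j<W/2$.

\medskip\noindent\textbf{Step 6: the population risk.}
Take $\sigma=\sigma_q^S$. Then $\sigma(\bw_{t_q})=c_qV_q\ge Y$. For $z\in S$, the partial derivatives of $f(\cdot;z)$ in the coordinates $y^S_{q,\omega}$ are nonpositive everywhere. Hence $\sigma(\bg_s)\le0$ for all $s\le R$, including queries after round $t_q$. By \eqref{eq:linear} and monotonicity, $\sigma\ge0$ at all iterates and $\sigma\ge Y$ at the late ones. Finally, a new example lies outside $S$ with probability $1-1/n\ge1/2$. Thus $F\ge\sigma^2/16$.
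\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $R$ is large in terms of $\Gamma,p,\epsilon$. Define
\[
q+1=\Big\lfloor\frac{\epsilon\log R}{2\log(32\Gamma)}\Big\rfloor,\qquad\ell_j=(32\Gamma)^{j-q}N_\epsilon\quad(-1\le j\le q).
\]
Then $\ell_{-1}\ge R^{-\epsilon/2}N_\epsilon\ge R^{1+\epsilon/2}$ and $\ell_q=N_\epsilon\le R^{4/3}$. Let $t_j$ be the first round with $A_t>\ell_j$. Let $\vartheta$ be the total output weight of the late iterates, with $\vartheta=0$ if $t_q$ does not exist.

Suppose first that $\vartheta<1/(8\Gamma)$. Use the quadratic with $\lambda=1/(4N_\epsilon)$. By ($*$), iterates that are not late have residual at least $1/2$. The output has residual at least $\frac78\cdot\frac12-\frac18>\frac14$, so its excess risk is at least $1/(128N_\epsilon)$.

Now suppose that $\vartheta\ge1/(8\Gamma)$. We check the hypotheses of Proposition~\ref{prop} with
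\[
D=96\Gamma^2,\qquad G=(32\Gamma)^{52p/\epsilon}\ge D^4,\qquad\zeta=R^{-2p}.
\]
Lemma~\ref{lem:growth} with $t'=t=t_j$ gives $A_{t_j}\le16\Gamma\ell_j$, so the $t_j$ increase strictly. With $t'=t_{j-1}$ and $t=t_j$ it gives $\ell_j\le3\Gamma W_j+\ell_j/2$. Thus $W_j\ge\ell_j/(6\Gamma)$ and $A\le16\Gamma\ell_q$, which imply (i). Next, $q-1\ge\epsilon\log R/(4\log(32\Gamma))$. So $G^{q-1}\ge R^{13p}\ge n^3A^4/\zeta^2$, which is (ii).

For full batches, (iii) holds because $A_{t_{-1}}/n\ge\zeta$. For minibatches, let $s_0=\lceil(n/b)\log(2n)\rceil\le R$ and $t_*=\lceil s_0/k\rceil$. By a union bound, the first $s_0$ batches contain every index with probability at least $1/2$. On this event $\sum_sC_{t_*,s}\pi_{s,i}\ge R^{-p}/b\ge\zeta$ for all $i$. If $k\le s_0$, Lemma~\ref{lem:growth} gives
\[
A_{t_*}\le8\Gamma s_0^2\le32\Gamma R^{-\epsilon}N_\epsilon\log^2(2n)\le\ell_{-1}.
\]
If $k>s_0$, then $t_*=1$ and the same lemma gives $A_1\le16\Gamma k\le\ell_{-1}$. In both cases $t_*<t_{-1}$, so (iii) holds.

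By Proposition~\ref{prop}, $\sigma(\hat\bw)\ge\vartheta Y$ with probability at least $1/4$. Hence $\E[F(\hat\bw)]\ge\vartheta^2Y^2/64$. Since $A\ge N_\epsilon$ and $N_\epsilon^3\ge(kT^2)^2$, we have $Y^2\ge\Lambda^{-22}/N_\epsilon$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
Let $\by_0=0$ and $\by_i=\by_{i-1}-\bh_i$, with $\bh_i=\nabla F_S(\by_{i-1})$, be the iterates of gradient descent. We extend $\by_i$ to real $i$ by linear interpolation. We will show that $\bx_T$ is close to $\by_N$ for some $N\asymp N_{k,T}$. Risk bounds for gradient descent of the following kind are known~\cite{leiying,nikolakakis}, and we include the short proof.

\begin{lemma}\label{lem:gd}
For $N\ge1$, $\ \E[F(\by_N)]-F(\bw^*)\lesssim(1+N/n)^2(B^2/N+NF^*/n)$.
\end{lemma}
\begin{proof}
By convexity we may assume that $N$ is an integer. Put $\Xi=F^*+B^2/N$. The values $F_S(\by_j)$ are nonincreasing and satisfy $\sum_{j=1}^N(F_S(\by_j)-F_S(\bw^*))\le B^2/2$. Also $F(0)\le F^*+B^2/2$. Hence $\E[F_S(\by_N)]\le F(\bw^*)+B^2/(2N)$ and $\sum_{j<N}\E[F_S(\by_j)]\le N\Xi$.

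Let $\by^{(i)}_j$ be the iterates on $S^{(i)}$. By nonexpansiveness,
\[
\|\by_N-\by_N^{(i)}\|\le\frac1n\sum_{j<N}\big(\|\nabla f(\by_j;z_i)\|+\|\nabla f(\by^{(i)}_j;z_i')\|\big).
\]
Cauchy--Schwarz, symmetry and $\|\nabla f\|^2\le2f$ give $\frac1n\sum_i\E\|\by_N-\by_N^{(i)}\|^2\le8N^2\Xi/n^2$. Lemma~\ref{lem:stab} with $\gamma=n/N$ then bounds the generalization gap by $(5N/n+4N^2/n^2)\Xi$.
\end{proof}

By Lemma~\ref{lem:moreau}, there is a closed convex $\varphi_0$ such that every gradient step $\bv'=\bv-\nabla F_S(\bv)$ satisfies $\bv-\bv'\in\partial\varphi_0(\bv')$. Put $\varphi=k\varphi_0$. For $k>1$, the displacement of a round need not be the gradient of any function. The next lemma shows that a round still acts as an approximate proximal step on $\varphi$, with an error that telescopes and does not depend on $k$.

\begin{lemma}[One Round]\label{lem:round}
Let $\varphi(\bx)<\infty$ and $m\ge1$. Let $\ell\le\varphi$ be affine with gradient $\bp$, and let $e=\varphi(\bx)-\ell(\bx)$. Take $k$ gradient steps from $\bx-(m-1)\bp$, and write the result as $\bx_+=\bx-m\bp_+$. Then
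\begin{equation}\label{eq:descent}
2\big(\varphi(\bx)-\varphi(\bx_+)\big)\ge m(m+1)\|\bp_+\|^2-m(m-1)\|\bp\|^2 .
\end{equation}
Moreover, there is an affine $\ell_+\le\varphi$ with gradient $\bp_+$ whose gap $e_+=\varphi(\bx_+)-\ell_+(\bx_+)$ satisfies $e_+\le\|\bp_+\|^2/2$ if $m=1$, and
\begin{equation}\label{eq:gap}
me_+\le(m-1)e+\tfrac12m^2(m-1)\big(\|\bp\|^2-\|\bp_+\|^2\big)\qquad\text{if }m\ge3 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bv_i=\bv_{i-1}-\bg_i$, $1\le i\le k$, be the inner iterates, so that $\bg_i\in\partial\varphi_0(\bv_i)$. We reduce both claims to inequalities between the scalars
\[
d_i=\|\bx-\bv_i\|,\qquad\nu_i=d_i-d_{i-1},\qquad\Delta_i=\varphi_0(\bx)-\varphi_0(\bv_i),\qquad\sigma_i=\Delta_i-d_i\nu_i .
\]
Convexity and Cauchy--Schwarz give
\begin{equation}\label{eq:scalar}
\Delta_i\ge\langle\bg_i,\bx-\bv_i\rangle\ge d_i\nu_i,\qquad\Delta_i-\Delta_{i-1}\ge\|\bg_i\|^2\ge\nu_i^2\quad(i\ge2).
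\end{equation}
The first chain holds for all $i\ge1$, so $\sigma_i\ge0$.

Let $\bar\nu=(d_k-d_0)/k$. For every $i$, \eqref{eq:scalar} implies
\[
\Delta_k-d_k\bar\nu\ge d_i(\nu_i-\bar\nu)+\sum_{j>i}\nu_j(\nu_j-\bar\nu)\ge d_i(\nu_i-\bar\nu)+\bar\nu\sum_{j>i}(\nu_j-\bar\nu).
\]
If $\bar\nu<0$, take the last $i$ with $\nu_i\ge\bar\nu$. Both terms on the right are then nonnegative. If $\bar\nu\ge0$, take the first such $i$. The right side is then at least $(d_i-\bar\nu)(\nu_i-\bar\nu)$, which is nonnegative because $d_i\ge\nu_i$. Therefore
\begin{equation}\label{eq:I}
k\Delta_k\ge d_k(d_k-d_0).
\end{equation}
Since $d_k=m\|\bp_+\|$ and $d_0=(m-1)\|\bp\|$, this implies \eqref{eq:descent}.

Define $\ell_+$ by $m\ell_+=(m-1)\ell+\sum_i\big(\varphi_0(\bv_i)+\langle\bg_i,\cdot-\bv_i\rangle\big)$. It is a minorant of $\varphi$ with gradient $\bp_+$. Put $D_i=k(m-1)+i$ and $D=D_k$. Evaluating at $\bx_+$ gives
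\begin{equation}\label{eq:ident}
me_+-(m-1)e=d_k^2-D\Delta_k+\sum_i\big(\Delta_i-\langle\bg_i,\bx-\bv_i\rangle\big)\le d_k^2-D\Delta_k+\sum_i\sigma_i .
\end{equation}
If $m=1$, then $d_0=0$ and $\sum_i\sigma_i\le k\Delta_k-d_k^2/2$. This gives $e_+\le\|\bp_+\|^2/2$.

Let $m\ge3$, so that $D_0\ge2k$. Put
\[
a=d_0/D_0,\qquad s_i=d_i-D_ia,\qquad\theta_i=\Delta_i-ad_i,\qquad\chi_i=\sigma_i+s_i(s_i-s_{i-1}).
\]
Then $s_0=0$, $s_i-s_{i-1}=\nu_i-a$, and $\theta_i=D_ia(\nu_i-a)+\chi_i$. For $i\ge2$, \eqref{eq:scalar} gives
\[
\theta_i-\theta_{i-1}\ge\nu_i(\nu_i-a)\ge a(\nu_i-a)=\frac{\theta_i-\chi_i}{D_i},
\qquad\text{so}\qquad
\frac{\theta_i}{D_i}-\frac{\theta_{i-1}}{D_{i-1}}\ge-\frac{\chi_i}{D_iD_{i-1}} .
\]
It follows that
\[
\frac{k\theta_k}D\ge\sum_i\Big(\frac{\theta_i}{D_i}-\frac{(i-1)\chi_i}{D_iD_{i-1}}\Big)=as_k+\sum_i\frac{D_0\chi_i}{D_iD_{i-1}}\ge as_k+\frac{D_0}{D^2}\Big(\sum_i\sigma_i+\frac{s_k^2}2\Big).
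\]
The last step uses $s_i(s_i-s_{i-1})\ge(s_i^2-s_{i-1}^2)/2$ and summation by parts with decreasing weights. Also, \eqref{eq:I} says that $k\theta_k\ge d_ks_k$, that is, $k\theta_k/D\ge as_k+s_k^2/D$. Average these two bounds and use $D_0\ge2k$ to get
\[
kD\theta_k\ge D^2as_k+k\sum_i\sigma_i+(k+D_0/2)s_k^2 .
\]
The right side of \eqref{eq:ident} equals $Das_k+s_k^2-D\theta_k+\sum_i\sigma_i$. It is therefore at most
\[
-\frac{D_0}{2k}\big(2Das_k+s_k^2\big)=\frac{m-1}2\big(D^2a^2-d_k^2\big).
\]
Since $Da=m\|\bp\|$, this is \eqref{eq:gap}.
\end{proof}

We now sum over the rounds. The final comparison of interpolated paths follows the method of Nochetto, Savar\'e and Verdi~\cite{nsv} for implicit Euler schemes.

\begin{lemma}\label{lem:compare}
Let $T\ge3r$, $N=k\sum_{t=1}^Tm_t$, $\bg_*=\nabla F_S(\bw^*)$ and $\Omega^2=\|\bw^*-\bg_*\|^2+N^2\|\bg_*\|^2$. Then $\|\bx_T-\by_N\|^2\lesssim\Omega^2/r^2$.
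\end{lemma}
\begin{proof}
Put $\delta=1/r\le1/8$, $t_0=3r-1$, $M_t=\sum_{i\le t}m_i$ and $\bu=\bw^*-\bg_*$. Since $\bg_*\in\partial\varphi_0(\bu)$, for all $\bx$ and $0<J\le N$ we have
\begin{equation}\label{eq:floor}
2J\big(\varphi_0(\bx)-\varphi_0(\bu)\big)+\|\bx-\bu\|^2\ge-N^2\|\bg_*\|^2 .
\end{equation}

\emph{The initial phase.} Since $\bh_i\in\partial\varphi_0(\by_i)$, the quantity $2i(\varphi_0(\by_i)-\varphi_0(\bu))+\|\by_i-\bu\|^2$, which starts at $\|\bu\|^2$, drops by at least $(2i-1)\|\bh_i\|^2$ at step $i$. The norms $\|\bh_i\|$ are nonincreasing, so \eqref{eq:floor} gives $i\|\bh_i\|\le\Omega$ for $i\le N$.

Write $\bx_t=\bx_{t-1}-m_t\bp_t$ and $G_t=\|\bp_t\|^2$. For $t\le t_0$ we have $\bx_t=\by_{kt}$, and so $G_{t_0}\le\delta^2\Omega^2$. Round $t$ starts from $\bx_{t-1}-(m_t-1)\bp_{t-1}$. Lemma~\ref{lem:round} thus provides minorants $\ell_t$ with gradients $\bp_t$ and gaps $e_t\ge0$ for $t\ge t_0$, where $e_{t_0}\le G_{t_0}/2$.

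\emph{The sum of the gaps.} Below, sums over $t$ run from $t_0+1$ to $T$. Let $E=\sum_tm_te_t$ and $Q=\sum_tM_tm_tG_t$. For $t>t_0$ we have $m_t=\delta t$ and $M_t\ge\delta t^2/3\ge3r$. With $P(m)=m^3(m-1)$, it follows that
\begin{equation}\label{eq:m}
m_t^2\le3\delta M_t,\qquad m_{t+1}(m_{t+1}-1)\le m_t^2-(1-2\delta)m_t,\qquad P(m_{t+1})-P(m_t)\le4\delta m_t^3 .
\end{equation}
Multiply \eqref{eq:gap} by $m_t$ and sum by parts. Using \eqref{eq:m} and $m_{t_0+1}=3$, we get
\begin{equation}\label{eq:E}
(1-2\delta)E\le6e_{t_0}+27G_{t_0}+2\delta\sum_tm_t^3G_t\le30\delta^2\Omega^2+6\delta^2Q .
\end{equation}

Next let $V_t=2M_t(\varphi(\bx_t)-\varphi(\bu))+\|\bx_t-\bu\|^2$. The initial phase and \eqref{eq:floor} give $V_{t_0}-V_T\le\Omega^2$. From $\ell_t(\bu)\le\varphi(\bu)$ and \eqref{eq:descent},
\[
V_t-V_{t-1}\le2m_te_t-m_t^2G_t-M_{t-1}\big(m_t(m_t+1)G_t-m_t(m_t-1)G_{t-1}\big).
\]
Sum over $t$. By \eqref{eq:m}, for $t>t_0$ the total coefficient of $-G_t$ is at least $(2-2\delta)M_tm_t-m_t^3\ge(1-2\delta)M_tm_t$. Hence
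\[
(1-2\delta)Q\le\Omega^2+6t_0G_{t_0}+2E\le(1+18\delta)\Omega^2+2E .
\]
Together with \eqref{eq:E}, this yields $Q\le9\Omega^2$ and $E\le112\delta^2\Omega^2$.

\emph{Comparison of the paths.} For $\theta\in[t_0,M_T]$, let $\bx(\theta)$ interpolate linearly between the points $\bx(M_t)=\bx_t$, and let $\by(\theta)=\by_{k\theta}$. The two paths agree at $t_0$. On $(M_{t-1},M_t)$, the vector $-\bx'(\theta)=\bp_t$ is the gradient of $\ell_t$. The gap $\varepsilon(\theta)=(\varphi-\ell_t)(\bx(\theta))$ is convex there and equals $e_t$ at the right end. Since $\varphi(\bx_t)\ge\ell_{t-1}(\bx_t)$, its value at the left end is
\[
\varphi(\bx_{t-1})-\varphi(\bx_t)+e_t-m_tG_t\le e_{t-1}+e_t+m_t\langle\bp_{t-1}-\bp_t,\bp_t\rangle\le e_{t-1}+e_t+\frac{m_t}2(G_{t-1}-G_t).
\]
Also $m_{t+1}^2-m_t^2\le3\delta m_t\le\delta^2M_tm_t$. Therefore
\[
\int\varepsilon\le\sum_t\Big(m_te_t+\frac{m_te_{t-1}}2+\frac{m_t^2}4(G_{t-1}-G_t)\Big)\le2E+3G_{t_0}+\frac{\delta^2Q}4\lesssim\delta^2\Omega^2 .
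\]

Similarly, on $((i-1)/k,i/k)$ the vector $-\by'(\theta)=k\bh_i$ is the gradient of a minorant of $\varphi$ that is exact at $\by_i$. By the same calculation, its gap $\tilde\varepsilon(\theta)$ at $\by(\theta)$ has integral at most $(\|\bh_{i-1}\|^2-\|\bh_i\|^2)/4$ over this interval. So $\int\tilde\varepsilon\le\|\bh_{kt_0}\|^2/4\le\delta^2\Omega^2$.

Evaluate each of the two minorants on the other path and add the resulting inequalities. This gives $\frac{d}{d\theta}\frac12\|\bx(\theta)-\by(\theta)\|^2\le\varepsilon(\theta)+\tilde\varepsilon(\theta)$. Integration proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Unrolling \eqref{eq:method} gives $\alpha_{t,h}=\sum_{l=h}^{t+1}\prod_{i=h}^{l-1}\beta_i$, so Definition~\ref{def:adm}(a) holds. For (b), by continuity it suffices to take $\lambda\in(0,1)$. Put $\kappa=(1-\lambda)^{-k}-1$, $\varrho_t=x_t-1$ and $d_t=x_t-x_{t-1}$, with $d_0=\beta_0=0$. Then $d_t+\kappa\varrho_t=\beta_{t-1}d_{t-1}$. Multiplying by $2d_t$ yields
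\[
d_t^2+\kappa\varrho_t^2\le\beta_{t-1}^2d_{t-1}^2+\kappa\varrho_{t-1}^2 .
\]
All $\beta_t$ lie in $[0,1]$ except $\beta_{3r-1}=2$. So $|\varrho_t|\le2$ and $|w_t-1|\le10$.

If $T<3r$, then $\bx_T=\by_R$ and $R\le N_{k,T}\le27R$. The risk bound follows from Lemma~\ref{lem:gd}.

If $T\ge3r$, the number $N$ in Lemma~\ref{lem:compare} satisfies $kT^2/(3r)\le N\le kT^2/r$. Hence $N\asymp r^2\asymp N_{k,T}$. Since $F-F(\bw^*)$ is nonnegative and $1$-smooth,
\[
F(\bx_T)-F(\bw^*)\le2\big(F(\by_N)-F(\bw^*)\big)+\|\bx_T-\by_N\|^2 .
\]
Because $\nabla F(\bw^*)=0$, we have $\E\|\bg_*\|^2\le2F^*/n$. Thus $\E[\Omega^2]/r^2\lesssim B^2/N+NF^*/n$, and Lemmas~\ref{lem:gd} and~\ref{lem:compare} finish the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{sec:pf-cor}
\begin{proof}
We have $\sqrt n/2\le N_n\le n$ and $N_nF^*/n\le\mathcal E_n$. In part 1, $T\ge k$ and $N_{k,T}\asymp N_n$, so the claim follows from Theorem~\ref{thm:upper}.

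For part 2, let $c'\in(0,1]$ and suppose that $T\le T':=\lfloor c'N_n^{3/4}/\sqrt k\rfloor$. Extend the schedule to $T'$ rounds with zero inner step sizes and frozen outer coefficients. This changes neither its output nor its admissibility. Put $R'=kT'\le N_n$. For large $n$ we have $n\le(R')^3$ and $T'/k\ge\frac{c'}2N_n^{3\epsilon/2}\ge(R')^\epsilon$.

Apply Theorem~\ref{thm:lower} with $p=3$ and with $\epsilon/3$ in place of $\epsilon$. It gives a problem in $\pcal(L,B,0)\subseteq\pcal(L,B,F^*)$ with excess risk at least $c\,(c')^{-4/3}\mathcal E_n$. This exceeds $C\mathcal E_n$ when $c'$ is small enough.
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined the best worst-case excess risk that an admissible outer optimizer can obtain from Lookahead on smooth convex problems with full batches. Outer momentum does accelerate learning when there are more rounds than inner steps. The test error then decays as the two-thirds power of the accelerated optimization rate, and no admissible schedule does better.

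Several questions remain. The lower bound covers predetermined schedules that stay bounded on quadratics, so it says nothing about adaptive methods such as Adam. Its hard instance has exponential dimension, and we have not tried to reduce this. When $T/k$ is not polynomially large, our bounds differ by a factor $R^\epsilon$. Finally, the matching upper bound uses full batches, and we do not know the smallest batch size that attains it.

\end{document}
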